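\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[A regeneration principle for sums and maxima]
{On partial sums and maxima of absolutely regular sequences: a regeneration principle in the non-Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We cut a strictly stationary, absolutely regular sequence into cycles, at its visits to a set of pasts on which the conditional laws are uniformly mixing and uniformly tight, and compare it with the regenerative sequence built from independent copies of one cycle. Suppose that, for one of the two sequences, the partial sums are not tight under any centering and are not asymptotically normal along any subsequence. We prove that the two joint distribution functions of the partial sum and the partial maximum are then asymptotically equal, uniformly in both arguments. No mixing rate, regular variation, anticlustering or small values condition is assumed. It follows that, for $\alpha\in(0,1)\cup(1,2)$, the sums are attracted to an $\alpha$--stable law if and only if the suitably centered sum over one cycle is regularly varying with index $\alpha$. Under linear centering, joint convergence of sums and maxima, with a nondegenerate non-Gaussian limit for the sums, is equivalent to the same convergence for i.i.d.~cycles.
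\end{abstract}

\maketitle

\section{Introduction}

Let $(X_n)$ be a strictly stationary sequence of random variables, with partial sums $S_n=X_1+\ldots+X_n$ and partial maxima $M_n=\max\{X_1,\ldots,X_n\}$. For independent terms the asymptotic behavior of $(S_n,M_n)$ is read off from one distribution. The sums are attracted to an $\alpha$--stable law with $\alpha\in(0,2)$ exactly when $X_1$ is regularly varying with index $\alpha$ (Gnedenko and Kolmogorov~\cite{GK}), and the joint limits of sums and maxima were found by Chow and Teugels~\cite{CT}.

Under strong mixing, asymptotically normal sums are asymptotically independent of the maxima; see Hsing~\cite{Hs} and the earlier work of Anderson and Turkman~\cite{AT}. In the non-Gaussian case Krizmani\'c~\cite{Kr} proved a joint functional limit theorem and described the dependence between the two components of the limit. His theorem belongs to a line of work which includes Davis and Hsing~\cite{DH}, Basrak et al.~\cite{BKS,BPS} and Bartkiewicz et al.~\cite{BJMW}, and which was continued for sums and maxima by Matsui et al.~\cite{MMW}. These results assume joint regular variation and an anticlustering condition, and for $\alpha\ge1$ they need some control of the small values. Such assumptions are not necessary: bounded variables, as well as variables without any moments, can have stable limits (see~\cite{BJMW}, Remarks 3.2 and 3.3). Necessary and sufficient conditions for stable limits of sums were given by Denker and Jakubowski~\cite{DJ} and Jakubowski~\cite{Ja}, but they involve the tails of sums over blocks of growing length.

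In this paper we show that, for absolutely regular ($\beta$--mixing) sequences, the non-Gaussian theory again reduces to one distribution. Every such sequence has what we call a uniform set, an event defined in terms of the conditional laws given the past, with no reference to a normalization or a limit. The visits to this set cut $(X_n)$ into cycles, which are in general dependent. Let $(X_n^*)$ be the stationary regenerative sequence made of independent cycles with the same law. Our main result states that
\begin{equation}\label{e:main}
 \sup_{x,u\in\mathbb{R}}\big|\PP(S_n\le x,\,M_n\le u)-\PP(S_n^*\le x,\,M_n^*\le u)\big|\to0,
\end{equation}
provided that the sums of one of the two sequences are neither tight after centering nor asymptotically normal along a subsequence. Neither exclusion can be dropped. The sums are not required to have a limit law.

Since the hypothesis may be checked on either sequence, \eqref{e:main} gives necessary and sufficient conditions. For $\alpha\in(0,1)\cup(1,2)$, the sums are attracted to an $\alpha$--stable law if and only if the suitably centered sum over one cycle is regularly varying with index $\alpha$. For linearly centered sums with a nondegenerate non-Gaussian limit, the dependence on the maxima is determined by the joint tail of the sum and the maximum over one cycle. Our results concern the law of $(S_n,M_n)$; tightness in the Skorohod topologies is not addressed.

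The closest earlier results need much more structure. Cycles of regenerative processes and Markov chains were used for maxima by Rootz\'en~\cite{Ro} (see also Doukhan et al.~\cite{DJL}) and for heavy-tailed sums by Mikosch and Wintenberger~\cite{MW}. Gou\"ezel~\cite{Go} characterized the limit laws of sums of regular observables of Gibbs--Markov maps. Berkes and Philipp~\cite{BP} extended L\'evy's criterion for partial attraction to the normal law to $\varphi$--mixing sequences without a rate. We also borrow several ideas. Uniform sets obtained from Egorov's theorem come from infinite ergodic theory (Aaronson~\cite{Aa}), inducing is a standard route to stable laws in dynamics (Melbourne and Zweim\"uller~\cite{MZ}), and the inequalities of Ottaviani and Hoffmann-J{\o}rgensen were used under $\varphi$--mixing by Peligrad~\cite{Pe}.

Section~\ref{s:prel} introduces uniform sets, cycles and the scales on which the sums are measured. Section~\ref{s:main} contains the main theorem and its proof. We show there that, in the absence of normal limits, the scale grows like a power greater than $1/2$ or faster. This makes the correlations between small cycles irrelevant, while the large cycles behave like a Poisson sample. Section~\ref{s:ex} gives examples.

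\section{Preliminaries}\label{s:prel}

\subsection{Absolute regularity and uniform sets}

Let $(\xi_t)_{t\in\mathbb{Z}}$ be a strictly stationary sequence in a standard Borel space, realized as the coordinate process with shift $T$. Let $X_t=f(\xi_t)$ for a real measurable function $f$; one may take $\xi_t=X_t$. Define $S_t$ for all $t\in\mathbb{Z}$ by $S_0=0$ and $S_t-S_{t-1}=X_t$. Put $\F_t=\sigma(\xi_s:s\le t)$, let $\PP_\omega$ be a regular conditional probability given $\F_0$, and set
$$\Delta_w(\omega)=\sup\{|\PP_\omega(B)-\PP(B)|:B\in\sigma(\xi_s:s\ge w)\}.$$
Throughout the paper $(\xi_t)$ is \emph{absolutely regular}, which means that $\beta(w)=\E\Delta_w\to0$ as $w\to\infty$. If $Z_1,\ldots,Z_k$ are functions of $(\xi_t)$ on intervals at mutual distance at least $w$, then by induction
\begin{equation}\label{e:indep}
 d_{TV}\big(\mathcal{L}(Z_1,\ldots,Z_k),\,\mathcal{L}(Z_1)\otimes\cdots\otimes\mathcal{L}(Z_k)\big)\le(k-1)\beta(w).
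\end{equation}
Let $x_F\le\infty$ be the right endpoint of the distribution of $X_0$.

\begin{defn}
An event $U\in\F_0$ with $p=\PP(U)>0$ is a \emph{uniform set} if
\begin{itemize}
\item[(U1)] $\esssup_{\omega\in U}\Delta_w(\omega)\to0$ as $w\to\infty$;
\item[(U2)] for every $j\ge1$, as $k\to\infty$,
$$\esssup_{\omega\in U}\PP_\omega\big(|X_j|>k\ \text{ or }\ x_F-1/k<X_j<x_F\big)\to0.$$
\end{itemize}
\end{defn}

The second alternative in (U2) is void if $x_F=\infty$. The sequence $(\Delta_w)$ is nonincreasing, so it tends to zero almost surely, and so do the conditional probabilities in (U2). By Egorov's theorem, uniform sets therefore always exist, with $p$ arbitrarily close to one. We fix one of them.

\subsection{Cycles and the regenerative copy}

Call $t$ a \emph{cut time} if $T^t\omega\in U$. This event belongs to $\F_t$, and by ergodicity the cut times are almost surely unbounded in both directions. A bound on $\PP_\omega$ which holds for almost every $\omega\in U$ applies, conditionally on the past, after every stopping time that is a cut time.

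If $s<t$ are consecutive cut times, we call $(X_{s+1},\ldots,X_t)$ the \emph{cycle ending at} $t$. Let $\PP_U=\PP(\,\cdot\mid U)$ and let $R$ be the first positive cut time. The \emph{cycle law} is the law of $(X_1,\ldots,X_R)$ under $\PP_U$. The length, sum and maximum of this cycle are
$$R,\qquad Y=S_R,\qquad H=M_R,$$
and we use the same letters for the corresponding functions of any cycle. The first return map preserves $\PP_U$. Hence, for integers $k<l$ and bounded or nonnegative functions $F$ of a cycle,
\begin{equation}\label{e:kac}
 \E\sum_{\text{cycles ending in }(k,l]}F=(l-k)\,p\,\E_UF .
\end{equation}
By Kac's formula $\E_UR=1/p$, and the cycle containing a given time has law $p\,\E_U[R;\,\cdot\,]$. We write $\tau(t)$ for the last cut time not exceeding $t$.

The law of $R$ is aperiodic. Otherwise all cycle lengths would be multiples of some $d>1$, and $e^{2\pi i\tau(0)/d}$ would be a nonconstant eigenfunction of the mixing transformation $T$.

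The \emph{regenerative copy} $(X_t^*)$ is the stationary regenerative sequence whose cycles are independent and follow the cycle law. Its partial sums and maxima are denoted by $S_n^*$ and $M_n^*$. It is a function of the Markov chain $(\xi_t^*)$ that records the current cycle and the position within it. This chain is aperiodic and positive Harris recurrent, hence absolutely regular (Bradley~\cite{Br}, Section 3). On the event that a cycle ends at time $0$, the conditional law of $(\xi_t^*)_{t\ge1}$ does not depend on the past, so this event is a uniform set. Thus $(X_t^*)$ belongs to our framework and has the same cycle law as $(X_t)$.

\subsection{Concentration and scales}

Apart from absolute regularity, our only assumption will be the following.

\begin{cond}\label{c:ng}
(i) There are no constants $c_n$ for which $(S_n-c_n)$ is tight.
(ii) There is no subsequence along which $(S_n-b_n)/a_n\dto N(0,1)$ for some constants $b_n$ and $a_n\to\infty$.
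\end{cond}

By the convergence of types theorem, Condition~\ref{c:ng} holds whenever $(S_n-b_n)/a_n$ has a nondegenerate non-Gaussian limit with $a_n\to\infty$.

A pair of sequences $(a_n,\mu_n)$, with $a_n>0$ nondecreasing, is a \emph{scale of order} $\gamma\in(0,1)$ if, for some constant $C$,
\begin{equation}\label{e:scale}
 a_i+i|\mu_i-\mu_n|\le C(i/n)^\gamma a_n,\qquad1\le i\le n.
\end{equation}
Taking $i=1$ shows that $a_n\to\infty$ and $\mu_n/a_n\to0$. The scale \emph{controls} $(X_t)$ if
\begin{equation}\label{e:control}
 \PP(|S_n-n\mu_n|>a_n)\le1/4,\qquad n\ge1.
\end{equation}
This does not imply tightness of $(S_n-n\mu_n)/a_n$. From now on $C$ denotes a constant that may change from line to line.

Let $Q(Z;x)=\sup_c\PP(|Z-c|\le x)$. For i.i.d.~variables $Z_j$, the Kolmogorov--Rogozin inequality (Petrov~\cite{Pt}, Chapter 2) states that
$$Q(Z_1+\ldots+Z_q;\lambda x)\le C\lambda\,[q(1-Q(Z_1;x))]^{-1/2},\qquad\lambda\ge1,\ x>0,$$
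with an absolute constant $C$.

\begin{lem}\label{l:scale}
Under Condition~\ref{c:ng}(i) there is a scale $(a_n,\mu_n)$ of order $1/3$ such that $\PP(|S_n-n\mu_n|>a_n)\le1/10$ for all $n$ and, for every integer $q\ge1$,
\begin{equation}\label{e:conc}
 \liminf_{m\to\infty}\frac{a_{qm}}{a_m}\ge c\sqrt q,\qquad
 \limsup_{n\to\infty}Q(S_n;a_{\floor{n/q}})\le\frac{C}{\sqrt q},
\end{equation}
where $c,C>0$ are absolute constants. If moreover $a_i\le C'(i/n)^\gamma a_n$ for some $C'$, some $\gamma\in(0,1)$ and all $i\le n$, then this scale has order $\gamma$.
\end{lem}

\begin{proof}
Suppose that $x_k\to\infty$, $n_k\ge qi_k$ and $Q(S_{i_k};x_k)\le1-\epsilon$. We claim that
\begin{equation}\label{e:KR}
 \limsup_{k\to\infty}Q(S_{n_k};\lambda x_k)\le C\lambda/\sqrt{q\epsilon},\qquad\lambda\ge1.
\end{equation}
Split $(0,n_k]$ into $q$ blocks of length $i_k$ and a final block. Deleting the first $w$ terms of a block changes its sum by $o_{\PP}(x_k)$. By \eqref{e:indep}, we can couple $S_{n_k}$ with the sum of independent versions of the $q+1$ block sums so that the two differ by at most $x_k$, except with probability $q\beta(w)+o(1)$. The Kolmogorov--Rogozin inequality, followed by $w\to\infty$, gives \eqref{e:KR}.

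Let $d_n$ be the least $x\ge0$ with $Q(S_n;x)\ge9/10$, and choose $c_n$ such that $\PP(|S_n-c_n|\le d_n)\ge9/10$. Put
$$a_n=\max\{1,d_1,\ldots,d_n\},\qquad\mu_n=c_n/n.$$
By Condition~\ref{c:ng}(i) there are $\epsilon>0$ and $i_k$ with $Q(S_{i_k};k)\le1-\epsilon$. So \eqref{e:KR} with a large $q$ shows that $a_n\to\infty$. For large $m$ we then have $a_m=d_i$ for some $i\le m$, and $Q(S_i;a_m/2)<9/10$. By \eqref{e:KR},
$$Q(S_n;\lambda a_m)\le C\lambda/\sqrt q+o(1)\qquad\text{for }\lambda\ge1,\ n\ge qm,\ m\to\infty.$$
Taking $\lambda=1$ gives the second part of \eqref{e:conc}. Taking $\lambda=c\sqrt q$ with a small $c$ gives the first part, which is trivial if $c\sqrt q<1$. In particular, for a suitable $q$ we have $a_{qm}\ge q^{1/3}a_m$ for all large $m$. Iteration and monotonicity yield $a_i\le C(i/n)^{1/3}a_n$ for $i\le n$.

It remains to derive \eqref{e:scale} from $a_i\le C(i/n)^\gamma a_n$. Three events of probability at least $9/10$ intersect, so $|c_{i+j}-c_i-c_j|\le3a_{i+j}$. Let $2^k\le n<2^{k+1}$. For $v\le k$,
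$$|c_{2^v}-2^v\mu_{2^k}|\le3\sum_{j=v+1}^k2^{v-j}a_{2^j}\le C(2^v/n)^\gamma a_n .$$
Removing the binary digits of $i\le n$ one at a time, the largest first, and summing a geometric series, we obtain $|c_i-i\mu_{2^k}|\le C(i/n)^\gamma a_n$. For $i=n$ this reads $|\mu_n-\mu_{2^k}|\le Ca_n/n$, and \eqref{e:scale} follows.
\end{proof}

\section{Comparison with the regenerative copy}\label{s:main}

Whether $t$ is a cut time depends on the whole past, so \eqref{e:indep} cannot be applied to cycles directly. We first show that the sums over cycles which we need can be approximately recovered from local observations. We then estimate the growth of the scale and approximate $(S_n,M_n)$ in terms of the cycle law alone.

\subsection{Sums over cycles}\label{ss:cycles}

In this subsection $(a_n,\mu_n)$ is any scale that controls $(X_t)$, and $u_n\in\mathbb{R}\cup\{\infty\}$ are levels such that
\begin{equation}\label{e:levels}
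 \sup_n\,n\PP_U(H>u_n)<\infty.
\end{equation}
Write
$$S^n_t=\frac{S_t-t\mu_n}{a_n},\qquad y_n=\frac{Y-\mu_nR}{a_n}.$$
Uniformly in $t$ we have
\begin{equation}\label{e:boundary}
 S^n_t-S^n_{\tau(t)}\xrightarrow{\PP}0,\qquad
 \PP(\text{the cycle containing $t$ has }H>u_n)\to0.
\end{equation}
Indeed, the law of $(S_t-S_{\tau(t)},t-\tau(t))$ does not depend on $t$, and the probability in \eqref{e:boundary} equals $p\,\E_U[R;H>u_n]$.

Given $\epsilon>0$, let $\sigma_0$ be the first positive cut time, and let $\sigma_{r+1}$ be the first cut time $t>\sigma_r$ with $|S^n_t-S^n_{\sigma_r}|>\epsilon$. Let $K_n(\epsilon,L)$ be the number of $r\ge0$ with $\sigma_r\le Ln$, and put
$$\pi(\epsilon,\delta)=\limsup_{n\to\infty}\,\esssup_{\omega\in U}\,
\PP_\omega\big(|S^n_t|>\epsilon\text{ for some cut time }t\in(0,\delta n]\big).$$

\begin{lem}\label{l:osc}
For all $\epsilon,L>0$ the following statements hold.
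\begin{itemize}
\item[(i)] $\limsup_n\E K_n(\epsilon,L)^4<\infty$ and $\limsup_nn\PP_U(|y_n|>\epsilon)<\infty$.
\item[(ii)] $\pi(\epsilon,\delta)\to0$ as $\delta\to0$.
\item[(iii)] $\limsup_n\esssup_{\omega\in U}\PP_\omega(M_{\floor{\delta n}}>u_n)\le C\delta$ for all $\delta>0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\kappa=\limsup_n\max_{0\le i\le\delta n}\PP(|S_i^n|>\epsilon/4)$ and suppose that $\kappa<1$. We first show that
\begin{equation}\label{e:ott}
 \pi(\epsilon,\delta)\le\kappa/(1-\kappa).
\end{equation}
For fixed $w$, (U2) gives $\PP_\omega(\max_{i\le w}|S_i^n|>\epsilon/4)\to0$ uniformly on $U$. For $i>w$,
$$\PP_\omega(|S_i^n-S_w^n|>\epsilon/4)\le\PP(|S^n_{i-w}|>\epsilon/4)+\Delta_w(\omega).$$
By (U1) it follows that $\PP_\omega(|S_i^n|>\epsilon/2)\le\kappa+o(1)$, uniformly in $i\le l=\floor{\delta n}$ and in almost all $\omega\in U$. Let $\sigma$ be the first positive cut time with $|S_\sigma^n|>\epsilon$. On $\{\sigma\le l\}$, the conditional probability that $|S_l^n-S_\sigma^n|\le\epsilon/2$, given $\F_\sigma$, is at least $1-\kappa-o(1)$. Hence
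$$(1-\kappa-o(1))\,\PP_\omega(\sigma\le l)\le\PP_\omega(|S_l^n|>\epsilon/2)\le\kappa+o(1),$$
which proves \eqref{e:ott}.

(i) By \eqref{e:scale} and \eqref{e:control} we have $\kappa\le1/4$, and hence $\pi(\epsilon,\delta)\le1/3$, whenever $\delta$ is small enough in terms of $\epsilon$. For such $\delta$ and large $n$, a given interval of length $\delta n$ contains more than $k$ of the times $\sigma_r$ with probability at most $2^{-k}$. This bounds the moments of $K_n(\epsilon,L)$. A cycle with $|y_n|>2\epsilon$ that ends at a positive time must end at one of the times $\sigma_r$. Since $\epsilon$ is arbitrary, the second claim follows from \eqref{e:kac}.

(ii) Fix $\eta>0$ and $k\ge1$, take $\epsilon=\eta/(4k)$, and let $\delta$ be small as in (i). For large $n$, outside an event of probability $2^{-k}+C_\epsilon\delta$, the interval $(0,\delta n]$ contains at most $k$ times $\sigma_r$ and no end of a cycle with $|y_n|>\epsilon$. In that case $|S^n_{\tau(i)}-S^n_{\tau(0)}|\le2k\epsilon=\eta/2$ for all $0\le i\le\delta n$. By \eqref{e:boundary},
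$$\lim_{\delta\to0}\limsup_{n\to\infty}\max_{0\le i\le\delta n}\PP(|S_i^n|>\eta)\le2^{-k}.$$
The left side is therefore zero for every $\eta>0$, and \eqref{e:ott} gives (ii).

(iii) By \eqref{e:kac}, \eqref{e:levels} and \eqref{e:boundary} we have $\PP(M_{\floor{\delta n}}>u_n)\le C\delta+o(1)$ and $\PP(X_0>u_n)\to0$. Indices with $u_n\ge x_F$ can be ignored. If infinitely many indices remain, then $u_n\to x_F$ along them and $X_0$ has no atom at $x_F$. So (U2) gives $\PP_\omega(M_w>u_n)\to0$ uniformly on $U$, for each $w$. Now use
$$\PP_\omega(M_{\floor{\delta n}}>u_n)\le\PP_\omega(M_w>u_n)+\PP(M_{\floor{\delta n}}>u_n)+\Delta_w(\omega)$$
together with (U1).
\end{proof}

We record two consequences. Fix $0\le s<t$ and split $(ns,nt]$ into $q$ equal \emph{parts}. Let $N_j$ be the number of times $\sigma_r$ in the $j$th part. Call a cycle \emph{large} if $|y_n|>1$ or $H>u_n$, and let $N_j'$ be the number of large cycles ending in the $j$th part. Then, for every $\epsilon>0$,
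\begin{equation}\label{e:single}
 \lim_{q\to\infty}\limsup_{n\to\infty}\sum_{j=1}^q\big(\E[N_j;N_j\ge2]+\E[N_j';N_j'\ge2]\big)=0.
\end{equation}
To see this, put $\delta=(t-s)/q$. The variable $(N_j-1)^+$ counts the times $\sigma_r$ in the $j$th part that are followed by another one in the same part. Conditioning at each of them gives
$$\E[N_j;N_j\ge2]\le2\E(N_j-1)^+\le2(\pi(\epsilon,\delta)+o(1))\,\E N_j.$$
The same bound holds for $N_j'$ with $\pi(1/2,\delta)+C\delta$ in place of $\pi(\epsilon,\delta)$. Lemma~\ref{l:osc} now yields \eqref{e:single}.

The second consequence follows directly from the definition of the times $\sigma_r$.
\begin{itemize}
\item[(P)] Suppose that $N_j\le1$. Among the cycles ending in the $j$th part, leave out the one that ends at a time $\sigma_r$, if there is one. Each remaining cycle has $|y_n|\le2\epsilon$, and the sum of $y_n$ over them has absolute value at most $3\epsilon$.
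\end{itemize}

Let $h(y)=\max\{-1,\min\{y,1\}\}$, and note that both $h(y)$ and $y-h(y)$ are $1$--Lipschitz. Define
$$D_n(s,t]=\sum_{\text{cycles ending in }(ns,nt]}\big(h(y_n),\ y_n-h(y_n),\ 1_{\{H>u_n\}}\big),$$
and let $G_n(t)$ be the first coordinate of $D_n(0,t]$.

\begin{lem}\label{l:local}
For fixed $0\le t_0<\ldots<t_k$, the Prohorov distance between the joint law of the vectors $D_n(t_{i-1},t_i]$, $1\le i\le k$, and the product of their laws tends to zero.
\end{lem}

\begin{proof}
Consider one interval $(ns,nt]$, split into $q$ parts. Let $B_j$ be the increment of $S^n$ over the $j$th part, and let $I_j$ be the indicator that some $X_i$ in this part exceeds $u_n$. Put
$$D'_n=\sum_{j=1}^q\big(h(B_j),\ B_j-h(B_j),\ I_j\big).$$
Write $\sum^{(j)}$ for a sum over the cycles ending in the $j$th part. For fixed $q$, \eqref{e:boundary} shows that $B_j-\sum^{(j)}y_n\to0$ in probability, and that $I_j=\min\{1,\sum^{(j)}1_{\{H>u_n\}}\}$ with probability tending to one.

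Let $\epsilon\le1/6$, and suppose that $N_j\le1$ and $N_j'\le1$ for all $j$. Then $\sum^{(j)}1_{\{H>u_n\}}\le1$, and (P) gives
$$\Big|h\Big(\sum\nolimits^{(j)}y_n\Big)-\sum\nolimits^{(j)}h(y_n)\Big|\le3\epsilon.$$
The left side vanishes unless a cycle with $|y_n|>1/2$ ends in the $j$th part. The total number of such cycles is tight by Lemma~\ref{l:osc}(i), and it does not depend on $\epsilon$ or $q$. Choosing first $\epsilon$ small and then $q$ large, we obtain from \eqref{e:single}
$$\lim_{q\to\infty}\limsup_{n\to\infty}\PP(\|D_n(s,t]-D_n'\|>\eta)=0,\qquad\eta>0.$$
For fixed $w$, this remains true if the first $w$ observations in $(ns,nt]$ are left out of $B_1$ and $I_1$. The modified vector depends only on the $\xi_i$ with $ns+w<i\le nt$. We apply \eqref{e:indep} to the modified vectors of the $k$ intervals, and let $n$, $q$ and $w$ tend to infinity in this order.
\end{proof}

\begin{lem}\label{l:var}
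The constant $C_0=\limsup_n\E G_n(1)^2$ is finite. For every integer $L\ge1$ and every $\eta\in(0,1]$,
\begin{equation}\label{e:var}
 \limsup_{n\to\infty}\mathrm{Var}\,G_n(L)\le C_0L,\qquad
 \limsup_{n\to\infty}np\,\E_U[h(y_n)^2;|y_n|>\eta]\le4C_0.
\end{equation}
\end{lem}

\begin{proof}
Take $\epsilon=1/4$. The cycles ending strictly between $\sigma_r$ and $\sigma_{r+1}$ satisfy $h(y_n)=y_n$, and their partial sums are bounded by $\epsilon$. Therefore $|G_n(t)|\le2K_n(1/4,L)$ for $t\le L$, and the fourth moments of $G_n(t)$ stay bounded. By Lemma~\ref{l:local}, the covariance of the increments of $G_n$ over two disjoint intervals tends to zero. Stationarity now gives the first inequality.

For the second take $\epsilon=\eta/6$, split $(0,n]$ into $q$ parts, and let $g_j$ be the increments of $G_n$ over them. If $N_j\le1$, then at most one cycle with $|y_n|>\eta$ ends in the $j$th part, and by (P) such a cycle has $|h(y_n)|\le2|g_j|$. Thus
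$$\sum_{\text{cycles ending in }(0,n]}h(y_n)^21_{\{|y_n|>\eta\}}\le4\sum_jg_j^2+\sum_jN_j1_{\{N_j\ge2\}}.$$
The $g_j$ are asymptotically uncorrelated, and their means have the same sign by \eqref{e:kac}. Hence $\sum_j\E g_j^2\le\E G_n(1)^2+o(1)$. It remains to take expectations and use \eqref{e:single}.
\end{proof}

\subsection{Growth of the scale}

\begin{lem}\label{l:growth}
Under Condition~\ref{c:ng}, the scale of Lemma~\ref{l:scale} has order $\gamma$ for some $\gamma>1/2$.
\end{lem}

\begin{proof}
We use Subsection~\ref{ss:cycles} with $u_n=\infty$. The first step is to find $\theta\in(0,1)$ such that
\begin{equation}\label{e:jumps}
 n\PP_U(|y_n|>2\theta)\ge\theta\qquad\text{for all large }n.
\end{equation}
If there is no such $\theta$, then along some subsequence $n\PP_U(|y_n|>\epsilon)\to0$ for every $\epsilon>0$. Along it, $S^n_{\floor{nt}}-G_n(t)\to0$ in probability for every $t$. Passing to a further subsequence, assume that $G_n(1/q)\dto\Gamma_q$ for every integer $q\ge1$. By Lemma~\ref{l:local}, $\Gamma_1$ is distributed as a sum of $q$ independent copies of $\Gamma_q$, so it is infinitely divisible.

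By (P), for $\epsilon\le1/2$ the increment of $G_n$ over a part is at most $4\epsilon$ in absolute value, unless $N_j\ge2$ or a cycle with $|y_n|>\epsilon$ ends there. So \eqref{e:single} gives $q\PP(|\Gamma_q|>4\epsilon)\to0$. The L\'evy measure of $\Gamma_1$ is the vague limit of $q\PP(\Gamma_q\in\cdot\,)$ away from the origin, and hence it vanishes. If $\Gamma_1$ were degenerate, then for every $q$ the variables $S^n_{qn}$ would converge to a constant along the subsequence, contrary to \eqref{e:conc}. Thus $S_n^n$ has a nondegenerate normal limit along the subsequence. This contradicts Condition~\ref{c:ng}(ii) and proves \eqref{e:jumps}.

Fix $k\ge2$, put $n=4^km$, and suppose that $a_m/a_n\to\rho>0$ along a subsequence of integers $m$. For $0\le j\le k$ let $m_j=4^jm$. By \eqref{e:scale}, $|\mu_{m_j}-\mu_n|\le Ca_n/m$. Since $\E_UR<\infty$, we have $\PP_U(R>\delta m)=o(1/m)$ for every $\delta>0$, and therefore
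$$\PP_U(|\mu_{m_j}-\mu_n|R>\theta a_{m_j})=o(1/m).$$
Let $\eta_j=\theta c\,2^{j-1}\rho$, with $c$ as in \eqref{e:conc}. For large $m$ we have $\eta_j\le\theta a_{m_j}/a_n\le1$. Applying \eqref{e:jumps} with $m_j$ in place of $n$, we obtain along the subsequence
$$\liminf\,n\PP_U(|y_n|>\eta_j)\ge\theta\,4^{k-j},\qquad0\le j\le k.$$
Since $\sum_j\eta_j^21_{\{|y|>\eta_j\}}\le\frac43h(y)^21_{\{|y|>\eta_0\}}$, the second inequality in \eqref{e:var} gives
$$(k+1)\,\theta^3c^2\rho^2\,4^{k-1}\le\frac{16\,C_0}{3p}.$$
Hence $\limsup_ma_m/a_{4^km}\le C2^{-k}/\sqrt k$, with $C$ independent of $k$. For a sufficiently large $k$ it follows that $a_{4^km}\ge2^{k+1}a_m$ for all large $m$. Iteration gives $a_i\le C(i/n)^\gamma a_n$ for all $i\le n$, with $\gamma=\frac12+\frac1{2k}$. The last assertion of Lemma~\ref{l:scale} completes the proof.
\end{proof}

\subsection{The compound Poisson approximation}

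Let $(\widetilde X_t)$ be a second sequence as in Section~\ref{s:prel}, with its own uniform set, and suppose that it has the same cycle law as $(X_t)$. The value $p=1/\E_UR$ is then the same for both. Given levels $u_n$, write
$$F_n(x)=\PP(S_n\le x,\,M_n\le u_n),\qquad\widetilde F_n(x)=\PP(\widetilde S_n\le x,\,\widetilde M_n\le u_n).$$

\begin{lem}\label{l:poisson}
Suppose that a scale $(a_n,\mu_n)$ of order $\gamma>1/2$ controls both sequences, and that \eqref{e:levels} holds. Then
\begin{equation}\label{e:max}
 \PP(M_n\le u_n)-\exp\{-np\,\PP_U(H>u_n)\}\to0,
\end{equation}
and for every integer $q\ge1$ and every $\eta>0$,
\begin{equation}\label{e:levy}
 \limsup_{n\to\infty}\,\sup_x\big[F_n(x)-\widetilde F_n(x+\eta a_{\floor{n/q}})\big]\le0.
\end{equation}
\end{lem}

\begin{proof}
Fix an integer $L\ge1$ and put $m=\floor{n/L}$. We treat each residue class of $n$ modulo $L$ separately. Then $u_n$ is a function of $m$, and Subsection~\ref{ss:cycles} applies with index $m$. Write $D_m(0,L]=(G,J,I)$. By \eqref{e:boundary},
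\begin{equation}\label{e:decomp}
 S_n=Lm\mu_m+a_m(G+J+o_{\PP}(1)),\qquad\PP\big(\{M_n\le u_n\}\,\triangle\,\{I=0\}\big)\to0.
\end{equation}

Only large cycles contribute to $(J,I)$. Let $\Pi$ be a Poisson process on the space of cycles whose intensity is $Lmp$ times the cycle law restricted to large cycles, and put
$$(\widehat J,\widehat I)=\sum_\Pi\big(y_m-h(y_m),\,1_{\{H>u_n\}}\big).$$
We claim that the Prohorov distance between the laws of $(J,I)$ and $(\widehat J,\widehat I)$ tends to zero.

Split $(0,Lm]$ into $k$ parts. By Lemma~\ref{l:local}, the contributions of the parts may be replaced by independent ones. The large cycles ending in the $j$th part form a point process with $N_j'$ points. By \eqref{e:kac} the intensities of these processes add up to the intensity of $\Pi$, and $\E N_j'\le C_L/k$ for large $m$.

Now consider any point process with $N$ points, where $\E N\le1$. Its law is within total variation distance $\E[N;N\ge2]$ of the law of the process that has the same intensity and at most one point. Indeed, the latter law exceeds the former only on one-point configurations, and there by total mass $\E[N;N\ge2]$. For a Poisson process this quantity is at most $(\E N)^2$. So the $k$ independent processes can be replaced by Poisson processes, with an error in total variation of at most
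$$\sum_{j=1}^k\big(\E[N_j';N_j'\ge2]+(\E N_j')^2\big).$$
By \eqref{e:single} this tends to zero as first $m\to\infty$ and then $k\to\infty$, and the claim follows. Since $I$ and $\widehat I$ are integers, the case $L=1$ gives \eqref{e:max}.

Define
$$\widehat F_n(x)=\PP\Big(Lm\mu_m+a_m\big(Lmp\,\E_Uh(y_m)+\widehat J\,\big)\le x,\ \widehat I=0\Big).$$
This function depends on the sequence only through the cycle law. We have $\E G=Lmp\,\E_Uh(y_m)$, and for $\lambda\ge1$ Chebyshev's inequality and \eqref{e:var} give $\PP(|G-\E G|>\lambda\sqrt L)\le C_0\lambda^{-2}+o(1)$. Put $r_n=2\lambda\sqrt L\,a_m$. By \eqref{e:decomp} and the claim, uniformly in $x$,
$$\widehat F_n(x-r_n)-C_0\lambda^{-2}-o(1)\le F_n(x)\le\widehat F_n(x+r_n)+C_0\lambda^{-2}+o(1).$$
The same inequalities hold for $\widetilde F_n$, with a constant $\widetilde C_0$. Hence
$$\limsup_{n\to\infty}\,\sup_x\big[F_n(x)-\widetilde F_n(x+2r_n)\big]\le(C_0+\widetilde C_0)\lambda^{-2}.$$
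The constants $C_0$ and $\widetilde C_0$ do not depend on $L$. For $L\ge q$ and large $n$, \eqref{e:scale} gives
$$2r_n\le C\lambda\,q^\gamma L^{1/2-\gamma}\,a_{\floor{n/q}}.$$
As $\gamma>1/2$, we obtain \eqref{e:levy} by choosing first $\lambda$ and then $L$ large.
\end{proof}

\subsection{Main theorem}

\begin{thm}\label{t:main}
Let $X_t=f(\xi_t)$, where $(\xi_t)$ is strictly stationary and absolutely regular. Let $U$ be any uniform set, and let $(X_t^*)$ be the corresponding regenerative copy. Then $(X_t)$ satisfies Condition~\ref{c:ng} if and only if $(X_t^*)$ does, and in that case
$$\lim_{n\to\infty}\,\sup_{x,u\in\mathbb{R}}\big|\PP(S_n\le x,\,M_n\le u)-\PP(S_n^*\le x,\,M_n^*\le u)\big|=0.$$
\end{thm}

\begin{proof}
Let $(X_t)$ and $(\widetilde X_t)$ be any two sequences as in Section~\ref{s:prel} with the same cycle law, and assume that $(X_t)$ satisfies Condition~\ref{c:ng}. We prove the uniform approximation for this pair. It implies that the Kolmogorov distance between $S_n$ and $\widetilde S_n$ tends to zero, so that $(\widetilde X_t)$ satisfies Condition~\ref{c:ng} as well. Since either member of the pair may be the regenerative copy, the theorem will follow.

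Let $(a_n,\mu_n)$ be the scale of $(X_t)$ from Lemma~\ref{l:scale}. It has order $\gamma>1/2$ by Lemma~\ref{l:growth}. Let $\widetilde d_n$ be the least $x\ge0$ such that $\PP(|\widetilde S_n-n\mu_n|>x)\le1/4$, and put
$$\lambda_n=\max\{1,\widetilde d_1/a_1,\ldots,\widetilde d_n/a_n\},\qquad A_n=\lambda_na_n.$$
Since $(\lambda_n)$ is nondecreasing, $(A_n,\mu_n)$ is a scale of order $\gamma$. It controls both sequences, so Lemma~\ref{l:poisson} applies to it, with the two sequences in either order.

We claim that $(\lambda_n)$ is bounded. Taking $u_n=\infty$, $q=1$ and $\eta=1/4$ in \eqref{e:levy}, we get
$$\PP(|\widetilde S_n-n\mu_n|>a_n+A_n/3)\le\PP(|S_n-n\mu_n|>a_n)+o(1)\le1/10+o(1).$$
If $\lambda_n\to\infty$, then for infinitely many $n$ we have $\widetilde d_n=A_n>a_n+A_n/3$. For these $n$ the left side exceeds $1/4$, which is a contradiction.

Thus $A_n=O(a_n)$. Since $\eta$ is arbitrary in \eqref{e:levy}, for all levels satisfying \eqref{e:levels} and every $q$ we have, uniformly in $x$,
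$$F_n(x-a_{\floor{n/q}})-o(1)\le\widetilde F_n(x)\le F_n(x+a_{\floor{n/q}})+o(1).$$
By \eqref{e:conc}, the two values of $F_n$ differ by at most $C/\sqrt q+o(1)$. Letting $q\to\infty$ we conclude that
\begin{equation}\label{e:kolm}
 \sup_x|F_n(x)-\widetilde F_n(x)|\to0.
\end{equation}

It remains to prove \eqref{e:kolm} for an arbitrary sequence of levels. Put $\theta_n=\PP_U(H>u_n)$. It suffices to consider subsequences along which $n\theta_n$ is bounded or tends to infinity. The first case has been treated, since we may put $u_n=\infty$ off the subsequence. In the second case we show that $\PP(M_n\le u_n)\to0$. The same argument applies to $\widetilde M_n$, and \eqref{e:kolm} follows.

We may assume that $\theta_n$ converges. If its limit is positive, then $\PP(X_0>u_n)\ge p\theta_n$ is bounded away from zero, and \eqref{e:indep} gives
$$\PP(M_n\le u_n)\le(1-p\theta_n)^k+k\beta(\floor{n/k})$$
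for every $k$, which suffices. If $\theta_n\to0$, fix $K>0$ and put $m_n=\lceil K/\theta_n\rceil$, so that $m_n\le n$ for large $n$. Passing to a subsequence along which $m_n$ is strictly increasing, we may use $u_n$ as the level with index $m_n$ in \eqref{e:max}. This gives
$$\PP(M_n\le u_n)\le\PP(M_{m_n}\le u_n)\to e^{-pK},$$
and $K$ is arbitrary.
\end{proof}

We now turn to domains of attraction. Let $(R_i,Y_i,H_i)$, $i\ge1$, be i.i.d.~with the law of $(R,Y,H)$ under $\PP_U$. A random variable $Z$ is \emph{regularly varying} with index $\alpha$ if $x^\alpha\PP(|Z|>x)$ is slowly varying and $\PP(Z>x)/\PP(|Z|>x)$ converges as $x\to\infty$.

We use the following theorem of Ibragimov (\cite{IL}, Theorem 18.1.1). If the sums of a strongly mixing stationary sequence, centered and divided by $a_n\to\infty$, have a nondegenerate limit, then this limit is $\alpha$--stable for some $\alpha\in(0,2]$ and $(a_n)$ is regularly varying with index $1/\alpha$.

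\begin{cor}\label{c:doa}
Let $(\xi_t)$ be strictly stationary and absolutely regular, let $X_t=f(\xi_t)$, and let $U$ be any uniform set.
\begin{itemize}
\item[(a)] Let $\mu,d_n\in\mathbb{R}$, $c_n>0$ and $0<a_n\to\infty$. Let $(V,W)$ be a random vector with $V$ nondegenerate and non-Gaussian. Then
\begin{equation}\label{e:dep}
 \Big(\frac{S_n-n\mu}{a_n},\ \frac{M_n-d_n}{c_n}\Big)\dto(V,W)
\end{equation}
if and only if
\begin{equation}\label{e:iid}
 \Big(\frac1{a_n}\sum_{i\le pn}(Y_i-\mu R_i),\ \frac{\max_{i\le pn}H_i-d_n}{c_n}\Big)\dto(V,W).
\end{equation}
The same equivalence holds for the first coordinates alone.
\item[(b)] Let $\alpha\in(0,1)\cup(1,2)$. There exist $a_n\to\infty$ and $b_n$ such that $(S_n-b_n)/a_n$ has a nondegenerate $\alpha$--stable limit if and only if the following holds under $\PP_U$. For $\alpha<1$, $Y$ is regularly varying with index $\alpha$. For $\alpha>1$, $Y$ is integrable and $Y-(p\,\E_UY)R$ is regularly varying with index $\alpha$.
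\end{itemize}
\end{cor}

\begin{proof}
(a) Relation \eqref{e:dep} implies Condition~\ref{c:ng}. By Theorem~\ref{t:main} it therefore holds for $(X_t)$ if and only if it holds for $(X_t^*)$. So we work with $(X_t^*)$, and take for $(R_i,Y_i,H_i)$ its cycles after the first positive cut time.

Under either \eqref{e:dep} or \eqref{e:iid}, the sequence $(a_n)$ is regularly varying with index greater than $1/2$, and
\begin{equation}\label{e:ansc}
 \lim_{\delta\to0}\limsup_{n\to\infty}\PP\Big(\max_{k\le\delta n}\Big|\sum_{i\le k}(Y_i-\mu R_i)\Big|>\epsilon a_n\Big)=0,\qquad\epsilon>0.
\end{equation}
Under \eqref{e:iid} this follows from Ottaviani's inequality. Under \eqref{e:dep}, the pair $(K\max_{i\le n}a_i,\,\mu)$ is a scale that controls $(X_t^*)$ if $K$ is large, and $\max_{i\le n}a_i\sim a_n$. Then \eqref{e:ansc} follows from Lemma~\ref{l:osc}(ii) and the law of large numbers for $(R_i)$.

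The number of cycles completed by time $n$ is $pn+o(n)$ almost surely, and the contributions of the two incomplete cycles are tight. By \eqref{e:ansc}, the first coordinates in \eqref{e:dep} and \eqref{e:iid} differ by $o_{\PP}(1)$. By exchangeability,
$$\PP\Big(\max_{i\le(1+\delta)pn}H_i>\max_{i\le(1-\delta)pn}H_i\Big)\le2\delta+o(1).$$
Moreover, the maximum before the first positive cut time is almost surely at most $\max_{i\le k}H_i$ for large $k$. So the second coordinates are equal with probability tending to one.

(b) Sufficiency follows from (a) and the classical theorem for i.i.d.~summands. For necessity, we show that $(b_n-n\mu)/a_n$ converges for some $\mu$, with $\mu=0$ if $\alpha<1$. Then (a) and the classical theorem show that $Y-\mu R$ is regularly varying with index $\alpha$. For $\alpha>1$ this variable is integrable, and its mean is zero because $a_n=o(n)$, so that $\mu=p\,\E_UY$.

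By \eqref{e:indep}, $S_n$ is asymptotically a sum of two independent copies of $S_{\floor{n/2}}$. By the convergence of types theorem, $e_n=(b_n-2b_{\floor{n/2}})/a_n$ converges. If $\alpha<1$, then $2a_{\floor{n/2}}/a_n\to2^{1-1/\alpha}<1$, and the recursion shows that $b_n/a_n$ converges.

If $\alpha>1$, the same recursion shows that $b_{2^kn}/(2^kn)$ converges as $k\to\infty$. Its limit $\mu$ does not depend on $n$, because tightness gives $b_{2^kn}-nb_{2^k}=O(a_{2^k})=o(2^k)$ for fixed $n$. Consequently
$$\frac{b_n-n\mu}{a_n}=-\sum_{k\ge1}2^{-k}e_{2^kn}\frac{a_{2^kn}}{a_n},$$
and the right side converges as $n\to\infty$, by Potter's bounds and dominated convergence.
\end{proof}

\begin{rem}
For $\alpha=1$ the centering need not be linear. Theorem~\ref{t:main} still shows that $(X_t)$ and $(X_t^*)$ have the same joint limits with the same constants, but for nonlinear centering we do not reduce this to a tail condition on one variable.
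\end{rem}

\begin{rem}
Corollary~\ref{c:doa}(a) reduces the dependence between $V$ and $W$ to the theory for i.i.d.~pairs (see~\cite{CT} and Hees and Scheffler~\cite{HS}). Assume \eqref{e:dep}, and let $x$ be a continuity point of the law of $W$ with $\PP(W\le x)>0$. Expanding the $\floor{pn}$th power in the transform of \eqref{e:iid} gives
$$\E[e^{izV};W\le x]=\E e^{izV}\lim_{n\to\infty}\exp\big\{-np\,\E_U[e^{iz(Y-\mu R)/a_n};H>c_nx+d_n]\big\}.$$
Hence $V$ and $W$ are independent if and only if, for all such $x$ and all $\epsilon>0$,
$$n\PP_U(|Y-\mu R|>\epsilon a_n,\ H>c_nx+d_n)\to0.$$
Sufficiency is immediate. For necessity, compare the real part of the exponent with its value at $z=0$ and integrate over $z\in[0,2/\epsilon]$.
\end{rem}

\section{Examples}\label{s:ex}

In the first example Theorem~\ref{t:main} reduces to a condition on the marginal law. The other two show the roles of (U2) and of Condition~\ref{c:ng}.

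\begin{ex}(Dominated conditional laws)
Let $(\xi_t)$ be $\varphi$--mixing, that is, $\esssup\Delta_w\to0$, at any rate. Suppose that $\PP_\omega(X_1\in\cdot\,)\le K\,\PP(X_1\in\cdot\,)$ almost surely, for some constant $K$. Conditioning on $\F_{j-1}$ gives the same bound for every $X_j$, $j\ge1$. Thus the whole space is a uniform set, $R=1$, and $(X_t^*)$ is the i.i.d.~sequence with the same marginal law.

By L\'evy's criterion for partial attraction to the normal law (see~\cite{GK}, \S37), $(X_t^*)$ satisfies Condition~\ref{c:ng} if
$$\liminf_{x\to\infty}\frac{x^2\,\PP(|X_1|>x)}{\E[X_1^2;|X_1|\le x]}>0.$$
Under this assumption, \eqref{e:main} says that $(S_n,M_n)$ behaves as it would for independent terms. The assumption holds for regularly varying tails with $\alpha<2$. It also holds for slowly varying tails and for the St.~Petersburg distribution, whose sums have no nondegenerate limit under any affine normalization. The dependence assumptions hold, for instance, for any function of one continued fraction digit under the Gauss measure.
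\end{ex}

\begin{ex}(Moving maxima)
Let $X_t=\max\{Z_{t-1},Z_t\}$, where the $Z_t$ are i.i.d.~with $\PP(Z_t\le x)=e^{-x^{-\alpha}}$ and $\alpha\in(0,1)$, as in Example 4.2 of~\cite{Kr}. For $\xi_t=(Z_{t-1},Z_t)$ the event $U=\{Z_0\le1\}$ is a uniform set, and $R$ is geometric with parameter $p$. On $\{R\ge2\}$,
$$H=\max_{1\le t<R}Z_t,\qquad2H\le Y\le2\sum_{1\le t<R}Z_t .$$
It follows that $p\,\PP_U(Y>x)\sim2^\alpha x^{-\alpha}$, and that $H/Y\to1/2$ in probability given $Y>x$, as $x\to\infty$. By Corollary~\ref{c:doa}, $n^{-1/\alpha}(S_n,M_n)$ converges to $(V,W)$. Here $V$ is the value at time $1$ of a stable subordinator whose L\'evy measure has tail $2^\alpha x^{-\alpha}$, and $W$ is half of its largest jump on $[0,1]$.

The whole space satisfies (U1) but not (U2). Using it in place of $U$ would produce the tail $\PP(X_1>x)\sim2x^{-\alpha}$, and hence a wrong limit. So (U2) cannot be omitted.
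\end{ex}

\begin{ex}(The excluded cases)
Let the $Z_t$ be i.i.d.~and uniform on $\{-1,1\}$, and let $\xi_t=(Z_{t-1},Z_t)$. For $X_t=Z_t\pm Z_{t-1}$ the whole space is a uniform set, and $S_n^*/\sqrt n\dto N(0,2)$.

With the plus sign, part (i) of Condition~\ref{c:ng} holds, but $S_n/\sqrt n\dto N(0,4)$. With the minus sign, part (ii) holds, but $|S_n|\le2$. In both cases \eqref{e:main} fails, so neither part of Condition~\ref{c:ng} can be dropped from Theorem~\ref{t:main}.
\end{ex}

\end{document}
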